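# Multiaccess Coded Caching with Private Demands on General Topologies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liang, Wan, Cheng and Caire added demand privacy to a class of multiaccess coded caching schemes on the cyclic topology, and left general topologies open. We consider $K$ non-colluding users, $N\ge K$ long files, and any topology in which the users access distinct sets of $L$ cache-nodes. Every non-private scheme whose placement applies the same linear code to each file is turned into a perfectly private one with at most 8 times the memory and twice the load. Both factors can be made to tend to 1 as $N/K\to\infty$, uniformly over these topologies. Two converse bounds, valid for arbitrary schemes, mark the limits of this result. With unequal access degrees, privacy can multiply the load by $\Omega(K^{1/3})$, even after any constant-factor increase in memory. Against users who know the library, the factor can be $\Omega(K^{1/2})$ even with equal degrees.

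## I. Introduction

Coded caching [1] uses stored content to make one broadcast useful to many users. Its decoding rules normally disclose who requested which file. Wan and Caire [2] formulated the problem of preventing this disclosure. When every user has its own cache, privacy increases the optimal load by at most a constant factor [2], [3]. Yan and Tuninetti [4] give each user a secret linear combination of the files as a key, and deliver the sum of the key and the requested file by linear function retrieval [5]. Recently, Xu et al. [6] obtained exact tradeoffs for large caches by storing each cache in a secret random basis. These schemes rely on each user having a cache that nobody else can read.

*Multiaccess caching system.* In the model of Hachem et al. [7], $K$ cache-nodes lie on a cycle and each of $K$ users reads $L$ consecutive ones. Liang et al. [8] introduced demand privacy into this model. They secret-share each user's key among $\omega$ cache-nodes. For non-private schemes with memory $M'$ that meet three requirements, this gives privacy at the same load with extra memory $\omega(1-LM'/N)$. Namboodiri and Rajan [9] showed that $\omega\le\lceil (K-1)/(K-L)\rceil$. Related work treats secrecy and privacy on the combinatorial topology [10] and file secrecy on the cycle [11].

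General topologies were left as a further direction in [8]. The difficulty is that many users may read almost the same cache-nodes. Giving each of them a secret key can then take far more memory than the non-private scheme itself.

*Contribution and paper organization.* We ask whether the price of privacy remains bounded when caches are shared. We assume $N\ge K$, no collusion, and that no user's access set contains another's. The benchmark is a non-private scheme whose placement applies the same linear code to each file.

- If all users read the same number of cache-nodes, the price is bounded by absolute constants, whatever the topology. It vanishes as $N/K$ grows (Theorem 1, Corollary 1).
- If this condition is dropped, a single well-connected user can make the price polynomial in $K$ (Theorem 2).
- The privacy proofs in [8], [9] also cover users who know the library. For this stronger notion we find the exact memory threshold below which the load must grow linearly in $N$ (Theorem 3). It follows that no transformation with this stronger property can give Corollary 1.

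The new idea behind Theorem 1 is to let users share keys in groups that depend on the demands. Repeated requests free some transmission capacity. This capacity carries parities of the keys, which conceal the repetition.

Several tools are borrowed. Keys made of files come from [4], and encrypted decoding instructions from [3]. A secret change of basis is combined with a rank condition in [6]. Hall's theorem is combined with generic matrices for multi-user secret sharing in [12].

Section II gives the model and Section III the results. Sections IV and V and the Appendix contain the proofs.

*Notations.* Let $[n]=\{1,\dots,n\}$. Calligraphic letters denote sets, and bold letters denote vectors and matrices. $[\mathbf A;\mathbf B]$ is $\mathbf A$ stacked on $\mathbf B$. All fields have characteristic 2.

## II. System Model

A server holds $N$ independent uniform files $W_1,\dots,W_N$ of $B$ bits. There are $\Lambda$ cache-nodes $C_1,\dots,C_\Lambda$ and $K\ge2$ users $U_1,\dots,U_K$. User $U_k$ reads the cache-nodes indexed by $\mathcal A_k\subseteq[\Lambda]$, and we write $\mathcal A_{\mathcal S}=\bigcup_{k\in\mathcal S}\mathcal A_k$.

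Throughout, $\mathcal A_j\not\subseteq\mathcal A_k$ for $j\ne k$, since otherwise $U_k$ could run the decoder of $U_j$. The topology is *$L$-uniform* if $|\mathcal A_k|=L$ for all $k$.

**Placement phase.** The server has private randomness $V$, independent of the files. Cache-node $C_i$ stores $Z_i$, an $MB$-bit function of the files and $V$. Let $Z_{U_k}=(Z_i)_{i\in\mathcal A_k}$.

**Delivery phase.** The demand vector $\mathbf d$ is uniform on $[N]^K$ and independent of the files and $V$. The server broadcasts $X$, an $RB$-bit function of $\mathbf d$, the files and $V$. For all $k$ we require

$$H(W_{d_k}\mid X,Z_{U_k},d_k)=0,\tag{1}$$

$$I(\mathbf d_{-k};X,Z_{U_k}\mid d_k)=0,\tag{2}$$

where $\mathbf d_{-k}$ lists the other users' demands. Constraint (2) is the definition of *privacy* in [2], [3], [8]. A scheme is *strongly private* if, as in [9],

$$I(\mathbf d_{-k};X,Z_{U_k}\mid d_k,W_1,\dots,W_N)=0\quad\text{for all }k.\tag{3}$$

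A pair $(M,R)$ is *achievable* if for every $\eta>0$ there is a scheme, for some $B$, with memory at most $M+\eta$ and load at most $R+\eta$. Decoding and privacy must hold exactly.

A *base scheme* $(M',R')$ is a zero-error non-private scheme, with $\mathbf d$ public, in which

$$Z_i=(g_i(W_1),\dots,g_i(W_N))$$

for $\mathbb F_2$-linear maps $g_i$. Its delivery is arbitrary and may be nonlinear. This class includes identical uncoded placement, and hence every scheme to which [8, Theorem 1] applies. It also includes MDS coding within files.

## III. Main Results

**Theorem 1.** Consider an $L$-uniform topology with $N\ge K$ and a base scheme $(M',R')$. Let $\lambda>0$ be rational and $b\ge1$ an integer such that

$$\gamma:=\frac{(b+1)KM'}{\lambda N}<1 .$$

Then the following pair is achievable with private demands:

$$M=\lambda+\Big(1+\frac1b\Big)M'\max\Big\{1,\frac{K+\lambda L}{N}\Big\},\qquad R=\frac{R'}{1-\gamma}.\tag{4}$$

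The proof is in Section IV. Unlike the transformation in [8], ours does not preserve the sub-packetization level.

**Corollary 1.** For every $L$-uniform topology with $N\ge K$ and every base scheme $(M',R')$, the following pairs are achievable with private demands:

1. $(8M',\,2R')$;
2. $\big((1+3/b)M',\,(1+1/b)R'\big)$, for every integer $b\ge3$ with $N\ge b^3K$.

*Proof.* If $M'=0$, let $\lambda\to0$ in (4). Now let $M'>0$. Storing each file with a $[\Lambda,L]$ MDS code achieves $(N/L,0)$ privately, so we may assume that the target memory is below $N/L$.

For item 1, take $b=1$ and $\lambda=4M'$. Then $\gamma\le1/2$ and $(K+\lambda L)/N\le3/2$, so $M\le7M'$.

For item 2, take $\lambda=2M'/b$. Then $(K+\lambda L)/N\le b^{-3}+2/b\le1$ and $\gamma\le(b+1)/(2b^2)\le1/(b+1)$. ∎

The assumption of equal access degrees cannot be removed.

**Theorem 2.** Let $\tau\ge1$ be an integer, $\Lambda=K=2\tau^3+1$ and $N\ge K$. Let $\mathcal A_k=\{k,K\}$ for $k<K$, and $\mathcal A_K=[K-1]$. Every private scheme satisfies

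$$R\ge\tau^3-3\tau^2M .$$

In particular, if $N=2(K-1)$, then for every $c\ge1$ there is a base scheme $(M',R')$ such that every private scheme with memory $cM'$ has load at least $\tau R'/(72c)$.

For strong privacy, the relevant parameter of the topology is

$$\rho=\max_{k\in[K]}\ \max_{\emptyset\ne\mathcal S\subseteq[K]\setminus\{k\}}\frac{|\mathcal S|}{|\mathcal A_{\mathcal S}\setminus\mathcal A_k|}.\tag{5}$$

This is the optimal share size for unit-size secrets in the secret sharing problem of [12].

**Theorem 3.** Consider any topology with $N\ge K$.

1. Every base scheme $(M',R')$ makes $(M'+\min\{\rho,R'\},\,R')$ achievable with strong privacy.
2. Every strongly private scheme satisfies $R\ge N(1-M/\rho)-M\max_k|\mathcal A_k|$.

Hence, for a fixed topology and fixed $M$, the optimal strongly private load is $N\max\{0,1-M/\rho\}+O(1)$ as $N\to\infty$.

**Corollary 2.** For every integer $g\ge2$ there is a $(g-1)$-uniform topology with $N=K=2g^2$ and the following property. For every $c\ge1$ there is a base scheme $(M',R')$ such that every strongly private scheme with memory $cM'$ has load at least $(g-1)R'/(16c)$.

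## IV. Proof of Theorem 1

Write $\lambda=m/s$ with positive integers $m,s$. Put $\mu=M'/N$ and $u(\mathcal S)=|\mathcal A_{\mathcal S}|-L$.

We use two standard facts. By Hall's theorem [13], finitely many sets have distinct representatives if, for every $r$, any $r$ of them cover at least $r$ elements. Also, finitely many nonzero polynomials over a finite field have a common non-root in every sufficiently large finite extension.

**Lemma 1.** Suppose the entries of a matrix are zeros, ones and distinct indeterminates, with at most one entry 1 in each row. Suppose that, for every $r$, any $r$ rows have nonzero entries in at least $r$ columns. Then some minor that uses all the rows is a nonzero polynomial.

*Proof.* Hall's theorem gives a square submatrix whose determinant expansion has a nonzero term. The monomial of such a term determines its permutation, because a row that contributes no indeterminate must contribute its only 1. So no terms cancel. ∎

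### A. Clusters of users

Call a nonempty set $\mathcal G\subseteq[K]$ *tight* if

$$\lambda\,|\mathcal A_{\mathcal G}\setminus\mathcal A_{\mathcal S}|\le|\mathcal G\setminus\mathcal S|\tag{6}$$

for every nonempty $\mathcal S\subseteq\mathcal G$. Then (6) holds for every $\mathcal S\subseteq[K]$ that meets $\mathcal G$, as one sees by applying it to $\mathcal S\cap\mathcal G$.

The union of two intersecting tight sets $\mathcal G,\mathcal G'$ is tight. Indeed, a nonempty $\mathcal S\subseteq\mathcal G\cup\mathcal G'$ meets one of them, say $\mathcal G$, and we add (6) for the pairs $(\mathcal G,\mathcal S)$ and $(\mathcal G',\mathcal S\cup\mathcal G)$.

Singletons are tight, so the maximal tight sets partition the users. We call them *clusters*. They do not depend on the demands. Taking $|\mathcal S|=1$ in (6) gives

$$\lambda\,u(\mathcal G)\le|\mathcal G|.\tag{7}$$

Let $B_0$ be the file length of the base scheme. We may replace it by any multiple. Run the base scheme with demand $(1,\dots,K)$ on the library $(v_1,\dots,v_K,0,\dots,0)$, and call the message $\psi(\mathbf v)$. For all words $v_1,\dots,v_K\in\mathbb F_2^{B_0}$, user $U_k$ recovers $v_k$ from $\psi(\mathbf v)$ and the values $g_i(v_j)$, $i\in\mathcal A_k$, $j\in[K]$.

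The next lemma lets each user decode for its whole cluster.

**Lemma 2.** There are linear maps $g_i'$ with $(1+1/b)\mu B_0$ output bits, and a message $\psi'(\mathbf v)$ of fixed length at most $R'B_0/(1-\gamma)$, with the following property. For every $\mathbf v$, each user $U_k$ recovers $v_j$ for all $j$ in its cluster from $\psi'(\mathbf v)$ and the values $g_i'(v_1),\dots,g_i'(v_K)$, $i\in\mathcal A_k$.

*Proof.* For a union $\mathcal U$ of clusters, let

$$\Delta(\mathcal U)=(b+1)\sum_{\text{clusters }\mathcal G\subseteq\mathcal U}u(\mathcal G)-|\mathcal A_{\mathcal U}|.$$

Let $\mathcal D$ maximize $\Delta$. Since $\Delta(\mathcal D)\ge\Delta(\emptyset)=0$, inequality (7) gives

$$\kappa:=K\mu|\mathcal A_{\mathcal D}|\le\gamma|\mathcal D|.\tag{8}$$

*Clusters outside $\mathcal D$.* If $\mathcal U$ is disjoint from $\mathcal D$, then $\Delta(\mathcal U)\le\Delta(\mathcal U\cup\mathcal D)-\Delta(\mathcal D)\le0$. By Hall's theorem we can assign $(b+1)u(\mathcal G)$ nodes of $\mathcal A_{\mathcal G}$ to each cluster $\mathcal G$ outside $\mathcal D$, with no node assigned twice.

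Split each $g_i(v)$ into $b$ symbols. For each such cluster, encode the $b|\mathcal A_{\mathcal G}|$ symbols of its nodes by a systematic MDS code with $(b+1)u(\mathcal G)$ parity symbols. Such a code exists when $B_0$ is large. Store one parity symbol at each assigned node, and a zero symbol at each unassigned node. Together with $g_i$, this defines $g_i'$.

A user of $\mathcal G$ misses $u(\mathcal G)$ nodes of $\mathcal A_{\mathcal G}$, hence at most $(b+1)u(\mathcal G)$ code symbols. It recovers $g_i(v)$ for all $i\in\mathcal A_{\mathcal G}$, and can run the base decoder of every member of $\mathcal G$.

*The message.* Write $\mathbf v_{\mathcal D}=(v_j)_{j\in\mathcal D}$. The pair $(\psi(\mathbf v),\mathbf v_{\mathcal D})$ is determined by $\psi(\mathbf v)$ and $\kappa B_0$ cached bits. It therefore takes at most $2^{(R'+\kappa)B_0}$ values. So some fixed value $\mathbf v_{\mathcal D}^*$ occurs with at most $2^{(R'+\kappa-|\mathcal D|)B_0}$ messages. It occurs with at least one, so (8) gives $|\mathcal D|\le R'/(1-\gamma)$.

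Let $\psi'(\mathbf v)$ consist of $\mathbf v_{\mathcal D}$ and the index of $\psi(\mathbf v^*_{\mathcal D},\mathbf v_{[K]\setminus\mathcal D})$ among these messages. The users in $\mathcal D$ read their words directly. The others know the constant $\mathbf v^*_{\mathcal D}$ and apply the base decoders. The length is

$$(R'+\kappa)B_0\le(R'+\gamma|\mathcal D|)B_0\le R'B_0/(1-\gamma).\qquad∎$$

### B. Keys and virtual files

Each file will be divided into $s$ segments, and each cache-node will hold $m$ key segments. Let $N_0=\max\{sN,\,sK+mL\}$. Let $\mathbf E_n$ be the $s\times N_0$ matrix whose rows are the unit vectors with indices $(n-1)s+1,\dots,ns$.

**Lemma 3.** There are a finite field $\mathbb F$ and fixed matrices $\mathbf K_i\in\mathbb F^{m\times N_0}$, $i\in[\Lambda]$, with the following property. Let $\mathbf P_k$ be the stack of the $\mathbf K_i$ with $i\in\mathcal A_k$. For every $\mathbf d$ there are random matrices $\mathbf Q_{\mathcal G}\in\mathbb F^{s|\mathcal G|\times N_0}$, one for each cluster, with stack $\mathbf Q$, and random matrices $\mathbf D_k,\mathbf D_k'$, $k\in[K]$. For every user $k$, with cluster $\mathcal G$, they satisfy:

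- **(P1)** $\mathbf E_{d_k}=\mathbf D_k\mathbf Q_{\mathcal G}+\mathbf D_k'\mathbf P_k$ always holds;
- **(P2)** $[\mathbf Q;\mathbf P_k]$ always has full row rank $sK+mL$;
- **(P3)** the distribution of $(\mathbf D_k,\mathbf D_k')$ does not depend on $\mathbf d$.

*Proof.* Steps 1–4 take place in an auxiliary space. It has $sN$ file coordinates, $m$ key coordinates for each cache-node, and $sK$ spare coordinates. In this space the rows of $\mathbf E_n$ and $\mathbf K_i$ are the corresponding unit vectors. Step 5 maps the space to $\mathbb F^{N_0}$.

*Step 1: a demand-dependent partition.* Given $\mathbf d$, define for nonempty $\mathcal B\subseteq[K]$

$$f(\mathcal B)=m\,u(\mathcal B)+s\,|\{d_k:k\in\mathcal B\}|.$$

Fix a partition of $[K]$ into *blocks* that minimizes the sum of $f$. Merging blocks cannot lower the sum. So for every nonempty union $\mathcal U$ of blocks,

$$\sum_{\text{blocks }\mathcal B\subseteq\mathcal U}f(\mathcal B)\le f(\mathcal U).\tag{9}$$

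Nor can the sum be lowered by splitting a block $\mathcal B$ into a nonempty set $\mathcal S$ and singletons. Since $f(\{k\})=s$, this means

$$f(\mathcal B)\le f(\mathcal S)+s|\mathcal B\setminus\mathcal S|.$$

It follows that $m|\mathcal A_{\mathcal B}\setminus\mathcal A_{\mathcal S}|\le s|\mathcal B\setminus\mathcal S|$. Thus every block is tight and lies inside one cluster. Taking $|\mathcal S|=1$ also gives $f(\mathcal B)\le s|\mathcal B|$.

*Step 2: independent rows.* Give each block $\mathcal B$ the $f(\mathcal B)$ rows of

$$\mathbf H_{\mathcal B}\qquad\text{and}\qquad\mathbf E_n+\mathbf Y_{\mathcal B,n},\quad n\in\{d_k:k\in\mathcal B\}.\tag{10}$$

Here $\mathbf H_{\mathcal B}$ has $m\,u(\mathcal B)$ rows, which represent parities of keys. The matrices $\mathbf H_{\mathcal B}$ and $\mathbf Y_{\mathcal B,n}$ have distinct indeterminates in all key columns of $\mathcal A_{\mathcal B}$, and zeros elsewhere. We seek values such that:

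> $(*)$ For every $k$, the rows of all the blocks together with the rows of $\mathbf P_k$ are linearly independent.

Fix $k$, delete the key columns of $\mathcal A_k$, and consider the condition of Lemma 1. Take a nonempty set of rows from (10), and let $\mathcal U$ be the union of the blocks that contribute to it. These rows already cover all key columns of $\mathcal A_{\mathcal U}\setminus\mathcal A_k$. Adding another row of these blocks covers at most one new column. So it suffices to check the set of all their rows. That set covers

$$m|\mathcal A_{\mathcal U}\setminus\mathcal A_k|+s|\{d_j:j\in\mathcal U\}|\ \ge\ f(\mathcal U)$$

columns, because $|\mathcal A_k|=L$. By (9), this is at least the number of rows.

Hence there is a finite field $\mathbb F_0$ in which, for every $\mathbf d$, some values of the indeterminates satisfy $(*)$. Fix the resulting matrices $\mathbf H_{\mathcal B}$.

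For $k\in\mathcal B$, the $m|\mathcal A_{\mathcal B}|$ rows of $[\mathbf H_{\mathcal B};\mathbf P_k]$ are independent. They thus form a basis for the key coordinates of $\mathcal A_{\mathcal B}$. With $\ell=\min\mathcal B$, we can therefore write

$$\mathbf P_\ell=\mathbf G_k\mathbf P_k+\mathbf G_k'\mathbf H_{\mathcal B},\qquad\mathbf G_k\in GL_{mL}(\mathbb F_0).\tag{11}$$

*Step 3: identically distributed key coefficients.* Replace $\mathbf Y_{\mathcal B,n}$ in (10) by $\boldsymbol\Theta_{\mathcal B,n}\mathbf P_\ell$, where $\boldsymbol\Theta_{\mathcal B,n}$ is an $s\times mL$ matrix. Property $(*)$ holds for some values of these matrices, obtained by reducing the values from Step 2 modulo the rows of $\mathbf H_{\mathcal B}$. So $(*)$ follows from the nonvanishing of a nonzero polynomial $p_{\mathbf d}$ in their entries, namely a product of $K$ minors.

There are at most $K$ pairs $(\mathcal B,n)$. For an injection $\pi$ from these pairs to $[K]$ and a matrix $\mathbf G\in GL_{mL}(\mathbb F_0)$, substitute

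$$\boldsymbol\Theta_{\mathcal B,n}=\boldsymbol\Gamma_{\pi(\mathcal B,n)}\mathbf G .$$

This turns $p_{\mathbf d}$ into a nonzero polynomial in the entries of the $s\times mL$ matrices $\boldsymbol\Gamma_1,\dots,\boldsymbol\Gamma_K$. There are finitely many triples $(\mathbf d,\pi,\mathbf G)$. So we can fix $\boldsymbol\Gamma_1,\dots,\boldsymbol\Gamma_K$ over an extension $\mathbb F$ of $\mathbb F_0$ such that $(*)$ holds for all triples.

Now draw $\pi$ and $\mathbf G$ independently and uniformly. For $k\in\mathcal B$, put $\boldsymbol\Theta=\boldsymbol\Theta_{\mathcal B,d_k}$. By (11),

$$\mathbf E_{d_k}=(\mathbf E_{d_k}+\boldsymbol\Theta\mathbf P_\ell)+\boldsymbol\Theta\mathbf G_k'\mathbf H_{\mathcal B}+\boldsymbol\Theta\mathbf G_k\mathbf P_k.\tag{12}$$

Set $\mathbf D_k'=\boldsymbol\Theta\mathbf G_k=\boldsymbol\Gamma_{\pi(\mathcal B,d_k)}\mathbf G\mathbf G_k$. The pair $(\pi(\mathcal B,d_k),\mathbf G\mathbf G_k)$ is uniform on $[K]\times GL_{mL}(\mathbb F_0)$. Hence the distribution of $\mathbf D_k'$ does not depend on $\mathbf d$.

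*Step 4: filling and mixing.* By Step 1, the blocks inside a cluster $\mathcal G$ have at most $s|\mathcal G|$ rows. Complete them to exactly $s|\mathcal G|$ rows with spare unit vectors, using no spare vector twice in the whole construction. Multiply on the left by an independent uniform invertible matrix $\mathbf S_{\mathcal G}$, and call the result $\mathbf Q_{\mathcal G}$.

Property (P2) follows from $(*)$. Identity (12) gives (P1) with $\mathbf D_k=\mathbf J_k\mathbf S_{\mathcal G}^{-1}$. Here $\mathbf J_k$ is determined by $(\mathbf d,\pi,\mathbf G)$ and contains an $s\times s$ identity submatrix. Given $(\pi,\mathbf G)$, the matrix $\mathbf D_k$ is therefore uniform among the $s\times s|\mathcal G|$ matrices of rank $s$. In particular it is independent of $\mathbf D_k'$, and (P3) follows.

*Step 5: reducing the dimension.* Consider linear maps from the auxiliary space to $\mathbb F^{N_0}$ that send the file unit vectors to the first $sN$ unit vectors, in order. The images of the other unit vectors are free variables.

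The row space of $[\mathbf Q;\mathbf P_k]$ has dimension $sK+mL\le N_0$ and depends only on $(\mathbf d,\pi,\mathbf G,k)$. Some map of the above form is injective on it. To see this, take a basis of its intersection with the span of the file unit vectors, and extend it to a basis of the row space. The added vectors have independent non-file parts, so their images can be prescribed freely.

Injectivity on each of these finitely many spaces thus follows from the nonvanishing of a nonzero polynomial. Enlarge $\mathbb F$ if necessary, before the $\mathbf S_{\mathcal G}$ are drawn, and fix one map that is injective on all of them. Applying it to all rows preserves (P1)–(P3). ∎

**Example 1.** Take the cycle with $K=3$ and $L=2$, let $N\ge5$, and let $m=s=1$. Cache-node $C_i$ holds one key $S_i$, and the three users form one cluster. For $\mathbf d=(1,2,3)$ the blocks are singletons. Each requested file is masked by its user's two keys.

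For $\mathbf d=(1,1,1)$ the same rule would fail. The three masked files and a user's two keys would be five elements of the span of $W_1,S_1,S_2,S_3$, and their dependence would expose the repetition. Step 1 instead forms one block, with $f=2$. The cluster receives random combinations of a parity such as $S_1+S_2+S_3$, a masked file $W_1+\theta_1S_1+\theta_2S_2$, and a filler. Every user obtains its missing key and then $W_1$. It again sees five independent combinations. □

### C. Placement Phase

A *segment* is an $h\times B_0$ matrix over $\mathbb F$, where $h$ is large. Through a basis of $\mathbb F$ over $\mathbb F_2$, it is also a list of binary words of length $B_0$. We apply $g_i'$ and $\psi'$ word by word. On segments, $g_i'$ is right multiplication by a binary matrix, so it is $\mathbb F$-linear.

Let $\mathbf w$ be the column consisting of the $sN$ file segments and $N_0-sN$ independent uniform dummy segments. Thus $W_n=\mathbf E_n\mathbf w$. The server draws a secret uniform $\mathbf T\in GL_{N_0}(\mathbb F)$ and sets $\tilde{\mathbf w}=\mathbf T^{-1}\mathbf w$. Cache-node $C_i$ stores:

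- the image under $g_i'$ of each segment of $\tilde{\mathbf w}$;
- the $m$ keys $\mathbf K_i\mathbf w$;
- for each $k$ with $i\in\mathcal A_k$, an independent uniform string $O_{k,i}$ as long as a description of $(\mathbf D_k,\mathbf D_k')$.

The first two parts occupy $\big(N_0(1+1/b)\mu+m\big)/s$ files, which equals $M$ in (4). The size of the third part does not grow with $h$.

### D. Delivery Phase

Given $\mathbf d$, the server draws the matrices of Lemma 3 with fresh randomness. It divides $\mathbf Q_{\mathcal G}\mathbf w$ into $|\mathcal G|$ *virtual files* $W_j'$, $j\in\mathcal G$, of $s$ segments each. It broadcasts

$$\mathbf Q\mathbf T,\qquad\psi'(W_1',\dots,W_K'),\qquad J_k=(\mathbf D_k,\mathbf D_k')\oplus\bigoplus_{i\in\mathcal A_k}O_{k,i}\quad(k\in[K]).\tag{13}$$

Only the middle term grows with $h$. The limiting load is therefore at most $R'/(1-\gamma)$.

Since $\mathbf Q\mathbf w=(\mathbf Q\mathbf T)\tilde{\mathbf w}$, user $U_k$ can compute $g_i'(W_j')$ for all $i\in\mathcal A_k$ and $j\in[K]$. By Lemma 2 it recovers $\mathbf Q_{\mathcal G}\mathbf w$ for its cluster $\mathcal G$. It decrypts $J_k$ and, by (P1), obtains

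$$W_{d_k}=\mathbf D_k\mathbf Q_{\mathcal G}\mathbf w+\mathbf D_k'\mathbf P_k\mathbf w.$$

The Appendix verifies (2), which completes the proof of Theorem 1. ∎

## V. Unequal Access Degrees and Strong Privacy

In this section entropies are measured in files. We use the scheme of [1]. For $K'$ users with dedicated caches and $t\in\{0,\dots,K'\}$, it achieves $\big(tN/K',\,(K'-t)/(t+1)\big)$ with identical uncoded placement.

### A. Proof of Theorem 2

Let $q=\tau^2$. Divide the first $2\tau^3$ users into *left* and *right* users, and index each half by $(x,y)\in\mathbb Z_q\times[\tau]$. For $k<K$, call $C_k$ the *own node* of $U_k$. Label $\tau^3$ distinct files as $W_{x,y}$.

For $t\in\mathbb Z_q$, define a demand vector $\mathbf d^t$. Left user $(x,y)$ and right user $(x+t,y)$ both request $W_{x,y}$. User $U_K$ requests the same file for every $t$.

By (2), the observation $Y=(X,Z_1,\dots,Z_{K-1})$ of $U_K$ has the same distribution under all $\mathbf d^t$. We join the $q$ experiments along $Y$, as in the copy technique of [14]. First draw $Y$. Then, for each $t$, draw a library $W^t$ and a cache content $Z_K^t$ from their conditional distribution given $Y$ under $\mathbf d^t$. Put

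$$\Omega=\big(X,(Z_K^t)_{t\in\mathbb Z_q}\big),\qquad\text{so that}\qquad H(\Omega)\le R+\tau^2M .$$

By (1), $W^t_{x,y}$ is a function of $\Omega$ and the own node of left user $(x,y)$. It is also a function of $\Omega$ and the own node of right user $(x+t,y)$.

Choose $a_1,\dots,a_\tau\in\mathbb Z_q$. The own nodes of the right users $(a_r,y)$, $r,y\in[\tau]$, have total entropy at most $\tau^2M$. Together with $\Omega$, they determine every $W^{a_r-x}_{x,y}$. For each $t$, the files $W^t_{x,y}$ have joint entropy $\tau^3$. Hence

$$\tau^3\le R+2\tau^2M+\sum_{x,y}H\big(W^t_{x,y}\,\big|\,\Omega,W^{a_1-x}_{x,y},\dots,W^{a_\tau-x}_{x,y}\big).\tag{14}$$

Fix $(x,y)$. Let $h_r$ be the average of $H(W^{t_0}_{x,y}\mid\Omega,W^{t_1}_{x,y},\dots,W^{t_r}_{x,y})$ over all $t_0,\dots,t_r\in\mathbb Z_q$. Then $h_0\ge h_1\ge\dots\ge h_\tau$. By the chain rule, $h_0+\dots+h_\tau$ is an average of joint entropies of such files given $\Omega$. Given $\Omega$, all these files are functions of a single left node, so the sum is at most $M$. Thus $h_\tau\le M/(\tau+1)$.

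Averaging (14) over $t,a_1,\dots,a_\tau$ now gives

$$\tau^3\le R+2\tau^2M+\frac{\tau^3M}{\tau+1}\le R+3\tau^2M .$$

For the last claim, serve the first $K-1$ users by the scheme of [1] on their own nodes, and send the file of $U_K$ uncoded. With $N=2(K-1)$, this is a base scheme with $(M',R')=(2t,\,K/(t+1))$. Take $t=\lfloor\tau/(12c)\rfloor$. Then $R'\le12cK/\tau$ and $cM'\le\tau/6$. Every private scheme with memory $cM'$ has load at least $\tau^3/2\ge K/6\ge\tau R'/(72c)$. ∎

### B. Proof of Theorem 3

Both schemes for item 1 keep the base placement. They publish the coefficients of $K$ linear combinations of the library and deliver the $j$th combination to $U_j$ through $\psi$. The coefficients have negligible size for long files.

*Extra memory $R'$.* Draw independent uniform vectors $\mathbf p_{i,j}\in\mathbb F_2^N$ for $i\in[\Lambda]$ and $j\in[K]$. Let $S_{i,j}$ be the combination of the files with coefficient vector $\mathbf p_{i,j}$. Cache-node $C_i$ additionally stores $\mathbf p_{i,1},\dots,\mathbf p_{i,K}$ and the multicast message $\psi(S_{i,1},\dots,S_{i,K})$. Thus $U_j$ can decode $S_{i,j}$ for each $i\in\mathcal A_j$.

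The server delivers to $U_j$ the combination with coefficient vector

$$\mathbf q_j=\mathbf e_{d_j}+\sum_{i\in\mathcal A_j}\mathbf p_{i,j},$$

where $\mathbf e_n$ is the $n$th unit vector. The user subtracts its keys and obtains $W_{d_j}$.

For $j\ne k$, the vector $\mathbf q_j$ contains a summand that $U_k$ cannot read. So $(\mathbf q_j)_{j\ne k}$ is uniform given $\mathbf d$, the library and the vectors stored in $\mathcal A_k$. The observation of $U_k$ is a function of $(\mathbf q_j)_{j\ne k}$, those stored vectors, the library and $d_k$. This proves (3).

*Extra memory $\rho$.* Here we apply the construction of [12] to the keys of [4]. Write $\rho=m/s$, and let $\mathbf w$ be the column of $sN$ file segments. Cache-node $C_i$ stores an independent uniform matrix $\mathbf K_i\in\mathbb F^{m\times sN}$ and the keys $\mathbf K_i\mathbf w$. Let $\mathbf P_j$ be the stack of the $\mathbf K_i$ with $i\in\mathcal A_j$. The server delivers $(\mathbf E_{d_j}+\mathbf D_j\mathbf P_j)\mathbf w$ to $U_j$, where $\mathbf D_j$ is a fixed $s\times m|\mathcal A_j|$ matrix.

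By (5), $s|\mathcal S|\le m|\mathcal A_{\mathcal S}\setminus\mathcal A_k|$ whenever $k\notin\mathcal S$. Lemma 1 therefore lets us choose the $\mathbf D_j$ over a large field so that, for every $k$, the affine map

$$(\mathbf K_i)_{i\notin\mathcal A_k}\longmapsto(\mathbf D_j\mathbf P_j)_{j\ne k}$$

is onto. The other users' coefficients are again uniform given $\mathbf d$, the library and $\mathbf P_k$. Then (3) follows as before.

*Converse.* Let $(k,\mathcal S)$ attain (5). Fix $d_k$ and put $Y=(X,Z_{U_k})$. By (3), the joint distribution of $Y$ and the library does not depend on $\mathbf d_{-k}$. The users in $\mathcal S$ may request any $|\mathcal S|$ files. They decode them from $Y$ and the nodes in $\mathcal A_{\mathcal S}\setminus\mathcal A_k$. So any $|\mathcal S|$ files have entropy at most $|\mathcal S|M/\rho$ given $Y$.

Han's inequality [15] states that the average joint entropy of $r$ out of $N$ variables is at least $r/N$ times the joint entropy of all $N$. Applied conditionally on $Y$, it gives

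$$NM/\rho\ \ge\ H(W_1,\dots,W_N\mid Y)\ \ge\ N-R-|\mathcal A_k|M .$$

This proves item 2.

Finally, item 1 applied to the base scheme $(0,K)$ gives $(\rho,K)$. Broadcasting the library gives $(0,N)$. Memory sharing between these pairs matches item 2 up to $O(1)$ for $M\le\rho$. For $M\ge\rho$, the load is at most $K$. ∎

### C. Proof of Corollary 2

Take $2g$ disjoint cycles, each with $g$ cache-nodes, $g$ users and $L=g-1$. Choosing $\{k\}\cup\mathcal S$ to be the users of one cycle shows that $\rho\ge g-1$. By Theorem 3, strong privacy with $M\le(g-1)/2$ requires

$$R\ge K/2-(g-1)^2/2\ge K/4 .$$

A single parity-check code lets all users of a cycle read one common cache of size $(g-1)M'$. Apply the scheme of [1] to these $2g$ caches, with $g$ delivery rounds. This is a base scheme with $M'=tg/(g-1)\le2t$ and $R'\le K/(t+1)$. The choice $t=\lfloor(g-1)/(4c)\rfloor$ proves the claim. ∎

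## VI. Conclusion

When $N\ge K$ and all users read equally many cache-nodes, every base scheme can be made demand-private at a cost bounded independently of the topology. This fails for unequal access degrees, and it fails against users who know the library. It remains open whether constant factors suffice when $K$ is much larger than $N$, or when the non-private placement is nonlinear or coded across files.

## Appendix: Proof of the Privacy for the Proposed Scheme

Fix a user $U_k$ and a demand vector $\mathbf d$, and let

$$\Xi=\big(\tilde{\mathbf w},\ [\mathbf Q;\mathbf P_k]\mathbf T,\ \mathbf D_k,\ \mathbf D_k'\big).$$

Condition on all the random matrices of Lemma 3. The column $\mathbf w$ is uniform and independent of $\mathbf T$, so $\tilde{\mathbf w}=\mathbf T^{-1}\mathbf w$ is also uniform and independent of $\mathbf T$. By (P2), $[\mathbf Q;\mathbf P_k]\mathbf T$ is uniform among the $(sK+mL)\times N_0$ matrices of full row rank. Thus the first two components of $\Xi$ have a fixed joint distribution and are independent of $(\mathbf D_k,\mathbf D_k')$. By (P3), the distribution of $\Xi$ does not depend on $\mathbf d$.

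Let $\Xi'$ consist of the strings $O_{j,i}$ stored at the nodes $i\in\mathcal A_k$, together with the ciphertexts $J_j$ for $j\ne k$. Each of these ciphertexts contains its own independent pad $O_{j,i}$ with $i\in\mathcal A_j\setminus\mathcal A_k$. Hence $\Xi'$ is uniform and independent of $\Xi$.

The whole observation of $U_k$ is computed from $(\Xi,\Xi')$ by a rule that does not depend on $\mathbf d$:

- The first part of each accessible cache is a function of $\tilde{\mathbf w}$.
- The accessible keys are $(\mathbf P_k\mathbf T)\tilde{\mathbf w}$, and the accessible pads belong to $\Xi'$.
- The first two parts of (13) are functions of $\mathbf Q\mathbf T$ and $\tilde{\mathbf w}$, because the clusters and $\psi'$ do not depend on $\mathbf d$.
- The ciphertext $J_k$ is a function of $(\mathbf D_k,\mathbf D_k')$ and $\Xi'$. The other ciphertexts belong to $\Xi'$.

So $(X,Z_{U_k})$ has the same distribution for every $\mathbf d$, which implies (2). ∎
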